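# Limits on the Expressive Power of Parameterized Quantum Circuits at Bond Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A multilayer parameterized quantum circuit repeats a block of single-qubit gates followed by a fixed arrangement of CNOT gates. It has been claimed that such circuits generate any matrix product state with a number of blocks that depends only on the bond dimension. We show that this fails at bond dimension two. On a line with unlimited ancillas, circuits made of CNOT ladders, fan-out gates and nearest-neighbor gates need $\Theta(\log N)$ layers to generate the $N$-qubit W state, or its measurement distribution, exactly. Without ancillas, every repeated arrangement of at most $N$ CNOT gates needs $\Omega(\log\log N)$ blocks.

We then consider nearest-neighbor circuits on a line with mid-circuit measurements and arbitrary classical feedforward. Exact deterministic preparation of any entangled Dicke state, including the W state, needs depth $\Omega(\log\log N)$. Moreover, at any constant depth, the fidelity with $n$ adjacent copies of the $n$-qubit W state tends to zero as $n$ grows through powers of two. This target also has bond dimension two.

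## I. Introduction

Lower bounds for shallow quantum circuits usually rest on light cones or on entanglement. Neither tool applies when one layer can correlate the whole register and the target is only weakly entangled. This situation is common, since a ladder of CNOT gates has an unbounded light cone and many targets of interest are matrix product states (MPS) of small bond dimension.

Du, Hsieh, Liu and Tao [1] used tensor networks to compare multilayer parameterized quantum circuits (MPQCs) with other generative models. Their Theorem 4 states that $\mathrm{poly}(\log D)$ blocks represent an MPS of bond dimension $D$. The supporting argument shows that the bond dimension can grow exponentially with the number of blocks, but not that every tensor can be reached. Parameter counting rules out the statement for large $D$. It says nothing for fixed $D$, where a constant number of blocks already has enough parameters. Ref. [1] also strengthens MPQCs with ancillas and post-selection.

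Later work has studied feedforward in place of post-selection. With feedforward, every MPS of fixed bond dimension can be prepared in depth $O(\log N)$ [2]. Translation-invariant MPS can be approximated in depth $O(\log\log(N/\epsilon))$ [3], there are exact heralded versions of that scheme [4], and many families need only constant depth [5]. The known classifications concern a single round of measurements [6, 7] or feedback of a restricted form [8].

The W state is the standard test case. It can be prepared exactly with one Bell pair per link and $O(N)$ rounds of communication [9, 10], or in constant depth on a strip of logarithmic width [11]. Piroli, Styliaris and Cirac [12] approximate it with resources independent of $N$. They raise the question of whether there is a fundamental obstacle to preparing Dicke states at finite depth with finitely many ancillas per site. Existing lower bounds for the W state cover shallow circuits of two-qubit gates [13], and one Clifford circuit followed by a shallow circuit [14]. They do not cover repeated global layers.

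Two questions therefore arise. (1) How many CNOT layers does bond dimension two require? (2) Do measurements and feedforward reduce the cost to a constant, at least approximately?

For the first question, we introduce a quantity that counts how often an invariant subspace of an MPS fails to have an invariant complement. It equals one for product states, is at least $N$ for the W state, and grows by at most a constant factor per layer. This gives the tight bound $\Theta(\log N)$ for the W state in a class containing both the ladder and the star arrangement of Ref. [1]. It also gives $\Omega(\log\log N)$ for every other repeated arrangement.

For the second question, we show that the answer on a line is no. We first obtain the bound $\Omega(\log\log N)$ for exact preparation of Dicke states, with no assumption on the measurements or the classical processing. We then amplify this obstruction until the fidelity vanishes.

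## II. Definitions and Preliminaries

### A. Tensor Networks

Sites $1,\dots,N$ lie on a line and carry Hilbert spaces of arbitrary finite dimension. The interval $I=(i,j]$ consists of the sites between cuts $i$ and $j$. A *functional* on a set of sites is a bra vector on those sites.

An MPS $A$ assigns a $D_{j-1}\times D_j$ matrix $A(x)$, linear in $x$, to each functional $x$ on site $j$. We extend it to intervals by linearity and $A(x\otimes y)=A(x)A(y)$. With a row vector $\alpha$ and a column vector $\beta$, it describes the state $\langle x|\psi\rangle=\alpha A(x)\beta$. We write
$$\mathcal A_I=\{A(x):x\text{ is a functional on }I\}.$$

An MPS is *minimal* if, at every cut, the rows $\alpha A(x)$ from the left and the columns $A(y)\beta$ from the right both span the bond space. We use the following standard facts (see, e.g., [15]).

- The minimal MPS of $\psi\ne0$ is unique up to a change of basis at each cut. Its bond dimensions are the Schmidt ranks.
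- It is obtained from any MPS $A$ of $\psi$ by restricting to the span of these rows and dividing out the vectors annihilated by these columns. In particular, there are fixed matrices $X_i,Y_j$ such that the minimal MPS $A'$ satisfies
$$A'(x)=X_iA(x)Y_j\quad\text{for all }x\text{ on }(i,j].\tag{1}$$
- In the minimal MPS, $A'(x)\neq0$ if and only if the partial contraction $\langle x|\psi\rangle$ is nonzero. We call such a functional *possible* for $\psi$.

The Dicke state of weight $k$ is the uniform superposition of the $N$-bit strings with $k$ ones. The case $k=1$ is $W_N$, which has bond dimension two.

Suppose that every site has a basis in which some vectors are marked. A state is *one-hot* if each basis string with nonzero amplitude has at most one marked entry, and each site is marked in some such string. Examples are $W_N$ and any state with ancillas whose data qubits have the measurement distribution of $W_N$. Merging sites preserves this property.

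### B. Parameterized Quantum Circuits

An MPQC applies $L$ blocks to $|0\rangle^{\otimes N}$. As in the MPQC diagrams of Ref. [1], a block consists of arbitrary single-qubit gates followed by at most $N$ CNOT gates. The CNOT gates may join any two qubits, but their arrangement is the same in every block.

For commuting Hermitian Pauli strings $P,Q$, put
$$\Lambda(P,Q)=\tfrac12(1+P+Q-PQ).$$
A CNOT gate is $\Lambda(Z,X)$, and a fan-out gate is $\Lambda(Z,X\otimes\cdots\otimes X)$.

A *layered circuit* starts from a product state of the sites, each of which may hold any number of qubits. Each layer is one of the following.

1. Arbitrary unitaries on disjoint single sites or pairs of adjacent sites.
2. A *ladder*: the gates $\mathrm{CNOT}_{1\to2},\dots,\mathrm{CNOT}_{N-1\to N}$, in this order, on one qubit per site, or the mirror image of this sequence.
3. One gate $\Lambda(P,Q)$, with arbitrary support.

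The inverse of a ladder is its mirror image conjugated by Hadamard gates. Ref. [1] uses the ladder in its treatment of MPS, and the star, which is one fan-out gate, in its simulation of IQP circuits.

### C. Circuits with Feedforward

In a *$(\chi,R)$-protocol*, adjacent sites initially share a maximally entangled pair of Schmidt rank $\chi\ge2$. In each of $R\geq1$ rounds, all sites simultaneously apply local instruments with finitely many outcomes, and the outcomes are broadcast. The instruments may depend arbitrarily on all earlier outcomes. We take one Kraus operator per outcome, and the operators of the last round map each site to its output qubit. Preparation is *exact* if every branch of nonzero probability yields the target.

An *adaptive circuit of depth $T$* starts from a product state. Each of its $T$ steps is one such round followed by at most one two-qubit gate across each link, on disjoint qubits. At the end, each site applies a channel that outputs one qubit. A gate across a link can be performed by teleporting a qubit there and back. Hence the circuit is a $(4^T,3T+1)$-protocol.

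## III. Expressive Power of Multilayer Circuits

Our first main result is the following.

**Theorem 1.**

(a) A layered circuit that generates a one-hot state on $N$ sites has at least $\log_{45}N$ layers. With ancillas, $O(\log N)$ layers suffice to generate $W_N$ exactly.

(b) An MPQC whose output has exactly the measurement distribution of $W_N$ has $\Omega(\log\log N)$ blocks, whatever its arrangement. For the ladder and the star it has $\Omega(\log N)$ blocks.

*Proof.* We define below a number $\delta(\psi)$. By Theorem 2 it is at most $45^L$ after $L$ layers, and by Theorem 3 it is at least the number of sites for a one-hot state. Proposition 4 gives the upper bound. This proves (a) and the last sentence of (b).

For a general MPQC, the CNOT gates must connect all qubits, because a one-hot state is not a product across any bipartition. Theorem 5 then turns an $L$-block MPQC into a layered circuit with $O(L)$ layers on $\Omega(\sqrt{\log N/\log\log N})$ sites. Now apply (a). ∎

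An *invariant family* of an MPS is a sequence of subspaces $V_0,\dots,V_N$ of row vectors with $V_i\mathcal A_{(i,j]}\subseteq V_j$ for all $i<j$. It *splits* on $(i,j]$ if $V_i$ and $V_j$ have complements $C_i$ and $C_j$ with $C_i\mathcal A_{(i,j]}\subseteq C_j$.

Let $\delta(A)$ be the largest number of disjoint intervals on which a single invariant family fails to split. Let $\delta(\psi)$ be this number for the minimal MPS of $\psi$. On-site isometries do not change it. We always have $\delta(\psi)\ge1$, by taking $V_0=0$ and all other $V_j$ to be the whole bond space.

**Theorem 2.** A product state has $\delta=1$. For nonzero $\psi$, $\phi$ and $\psi+\phi$,
$$\delta(\psi+\phi)\le\delta(\psi)+\delta(\phi).$$
Layers of types 1, 2 and 3 multiply $\delta$ by at most $3$, $45$ and $4$, respectively.

*Proof.* For a product state, all bond spaces are one-dimensional. An invariant family changes from $0$ to $\mathbb C$ at most once, and it splits on every interval that avoids this change.

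We next record two facts.

*Fact A. Every MPS $A$ of $\psi$ satisfies $\delta(\psi)\le\delta(A)$.*

Let $S_j$ be the span of the rows $\alpha A(x)$ at cut $j$. An invariant family of the minimal MPS lifts to an invariant family $V\subseteq S$ of $A$ that contains the vectors divided out. If $C$ splits $V$ on an interval, then the image of $C\cap S$ splits the original family there.

Call an MPS *nondegenerate* if the matrices of each site have no common left kernel and their rows span the next bond space. Minimal MPS are nondegenerate.

*Fact B. In a nondegenerate MPS, suppose that $V$ splits on $(i,j]$. Then it splits on all subintervals, and $V_k=\{v:v\mathcal A_{(k,j]}\subseteq V_j\}$ for $i\le k<j$.*

Denote the right-hand side by $\bar V_k\supseteq V_k$. For $i<k<j$, let $C_k$ be the span of $C_i\mathcal A_{(i,k]}$. By nondegeneracy, $V_k+C_k$ is the whole bond space. A vector in $\bar V_k\cap C_k$ is mapped into $V_j\cap C_j=0$, so it vanishes. Thus $V_k=\bar V_k$, and the $C_k$ are the required complements.

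*Sums and type 3.* Take the direct sum of the minimal MPS of $\psi$ and $\phi$. For an invariant family $V$, let $V'$ be its projection to the first summand and $V''$ its intersection with the second. Both are invariant.

If $C'$ and $C''$ split them on an interval, then $C'\oplus C''$ meets $V$ trivially. It has complementary dimension, since $\dim V=\dim V'+\dim V''$, so it splits $V$. Fact A now gives subadditivity. The vector $\Lambda(P,Q)\psi$ is a combination of four on-site unitary images of $\psi$, which gives the factor $4$.

*Type 1.* Call a cut *outer* if no gate of the layer crosses it. After the paired sites are merged, the old and new states differ by on-site unitaries. Their minimal MPS can therefore be chosen to have the same spaces $\mathcal A_I$ between outer cuts.

Suppose that an invariant family for the new state fails to split on $m$ disjoint intervals. Extend each interval to outer cuts, adding at most one site at each end. By Fact B the family still fails to split, and keeping every third interval restores disjointness. The subspaces at the outer cuts generate an invariant family for the old state with the same failures. Hence $m\le3\delta(\psi)$.

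*Type 2.* Let $x_j$ be the value of the ladder qubit at site $j$. We first write $y_j=x_1+\dots+x_j \pmod 2$ into a fresh qubit at each site.

Let $A$ be the minimal MPS of $\psi$, and let $\mathcal A_j^p$ consist of its matrices for functionals on site $j$ supported on $x_j=p$. The new state has an MPS $\tilde A$ with bond spaces $\mathbb C^{D_j}\otimes\mathbb C^2$. Its matrices at site $j$ span
$$\operatorname{span}\{M\otimes|q\rangle\langle q+p| : M\in\mathcal A_j^p,\ p,q\in\mathbb Z_2\}.\tag{2}$$
This MPS is nondegenerate. The mirror-image ladder gives the same spaces with different boundary vectors.

Let $V$ be invariant for $\tilde A$. Put
$$V^q=\{v:v\otimes\langle q|\in V\},\qquad V^\circ=\bigoplus_q V^q\otimes\langle q|\subseteq V.$$
By (2), the matrices of site $j$ map $V_{j-1}$ into $V_j^\circ$, and $V^q_{j-1}\mathcal A^p_j\subseteq V_j^{q+p}$. Hence $V^0\cap V^1$ and $V^0+V^1$ are invariant families of $A$.

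Suppose that both split on $(i,j]$, with complements $C^\cap$ and $C^+$. Put $E^q=V^q\cap C^\cap$. Then $V^0+V^1=V^q\oplus E^{q+1}$. A product of matrices of total parity $p$ maps $E_i^q$ into $E_j^{q+p}$. Therefore
$$\bigoplus_q\,(C^+\oplus E^{q+1})\otimes\langle q|$$
splits $V^\circ$ on $(i,j]$. Fact B gives $V_k=V_k^\circ$ for $i\le k<j$, so $V$ splits on $(i,j-1]$.

Now suppose that $V$ fails to split on $m$ disjoint intervals. Discard the last, extend the others by one site to the right, and keep every second one. On each remaining interval, one of the two families of $A$ fails to split. Thus $(m-1)/2\le2\delta(\psi)$, and $m\le5\delta(\psi)$.

Finally, two layers of type 1 erase the old qubits, using $x_j=y_{j-1}+y_j$ or its mirror image. This completes the ladder, with total factor $5\cdot3^2=45$. ∎

**Theorem 3.** A one-hot state on $N$ sites has $\delta\ge N$.

*Proof.* In the minimal MPS, let $V_j$ be spanned by the rows $\alpha A(x)$, where $x$ runs over basis strings on $(0,j]$ with a marked entry. This family is invariant. Suppose that it splits on the single site $j$.

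Choose a basis string $x\otimes y\otimes z$ of nonzero amplitude whose entry $y$ at site $j$ is marked. Write $\alpha A(x)=v+c$ with $v\in V_{j-1}$ and $c\in C_{j-1}$. Both $\alpha A(x)A(y)$ and $vA(y)$ lie in $V_j$, so $cA(y)\in V_j\cap C_j=0$.

The amplitude therefore equals $vA(y)A(z)\beta$. This is a combination of amplitudes of strings with at least two marked entries, so it is zero, a contradiction. Hence $V$ fails to split on each of the $N$ sites. ∎

The matching construction combines known ingredients: counting with fan-out [16] and amplitude amplification [17], as used for Dicke states in [11, 12].

**Proposition 4.** A layered circuit with $O(\log N)$ layers generates $W_N$ exactly.

*Proof.* A product of single-qubit gates controlled by one qubit takes three layers: fan out the control, apply the controlled gates on-site, and undo the fan-out. Phase estimation with $\lceil\log_2(N+1)\rceil$ such gates writes the Hamming weight exactly into a register at site 1. A sign depending on the weight and on a flag qubit at site 1 therefore costs $O(\log N)$ layers.

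Prepare each data qubit in $\sqrt{1-1/N}\,|0\rangle+\sqrt{1/N}\,|1\rangle$. The weight is one with probability $p=(1-1/N)^{N-1}>1/4$. Prepare the flag so that it equals one with probability $1/(4p)$. The component with weight one and flag one is proportional to $W_N\otimes|1\rangle$ and has amplitude $1/2$.

One step of amplitude amplification produces this component exactly. Both reflections are signs of the kind just described, up to on-site conjugation. ∎

It remains to treat an arbitrary arrangement of CNOT gates.

**Theorem 5.** Let $h\geq 4$ satisfy $h^h<N$. Consider a circuit of at most $N$ CNOT gates that connects $N$ qubits. The qubits can be grouped into at least $\lfloor\sqrt h\rfloor$ sites on which the circuit is a product of $O(1)$ layers, using ancillas that return to $|0\rangle$.

*Proof.* Choose a spanning tree of the gates. At most one gate lies outside it. Moving that gate to the end conjugates it by a Clifford unitary, so it becomes one layer of type 3. Since $h^h<N$, the tree has a vertex of degree at least $h$ or a path with $h$ vertices.

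*A vertex $v$ of degree $d\geq h$.* Take as sites the $d$ branches at $v$, ordered by the time of their gate with $v$, and add $v$ to the first site. Move the gates inside the branches to the end. The remaining gates become $\Lambda(\sigma_k,P_k)$, where $\sigma_k\in\{X,Z\}$ acts on $v$ and $P_k$ is a Pauli string on branch $k$.

After an on-site change of basis, $P_k$ is $Z$ on a qubit with value $z_k$. The operator applied to $v$ is then
$$\sigma_d^{z_d}\cdots\sigma_1^{z_1}=(-1)^{f(z)}\,X^{\sum_{\sigma_k=X}z_k}\,Z^{\sum_{\sigma_l=Z}z_l},\qquad f(z)=\sum_{\substack{k<l\\ \sigma_k=X,\ \sigma_l=Z}}z_kz_l .$$
The two powers are layers of type 3. For the sign, compute the prefix parities of the $z_k$ with $\sigma_k=X$ by a ladder on ancillas, apply on-site phases, and uncompute.

*A path with $h$ vertices.* Take as sites the components left when the edges of the path are deleted, and move all on-site gates to the end. The gate on link $j$ becomes $\Lambda(Q_j,P_{j+1})$, where $P_j,Q_j$ are Pauli strings on site $j$.

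Call an inner site *rising* if $P_j,Q_j$ anticommute and its left gate acts first. Call it *falling* if they anticommute and its right gate acts first. At all other inner sites the two gates commute. Put $u=\lfloor\sqrt h\rfloor$.

Suppose that $u$ consecutive sites are all rising or all falling. Merge everything to their left into one site and everything to their right into another. Again move the on-site gates to the end. An on-site Clifford unitary maps an anticommuting pair to $(X,Z)$ or $(Z,X)$ on one qubit, so the remaining gates are on-site conjugate to a ladder.

Otherwise, order the gates by the transitive closure of "acts before and does not commute with". Two gates are comparable only if the sites between them are all rising or all falling. The gates on links $u,2u,\dots$ are therefore pairwise incomparable. Apply first all their predecessors, then these gates, and then the rest. After the sites between these links are merged, the first and last groups are on-site, and the middle group takes two layers of type 1. At least $u$ sites remain. ∎

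A tensor network circuit with the MPS layout of Ref. [1] generates $W_N$ with $O(N)$ gates, by sequential preparation [18]. By Theorem 1, every MPQC needs $\Omega(N\log\log N)$ CNOT gates for the same task.

## IV. Ancilla-Driven Circuits with Feedforward

With post-selection, one round turns the initial pairs into any MPS of bond dimension $\chi$: each site selects a Kraus operator proportional to its tensor. The next two theorems show that feedforward cannot replace this post-selection.

**Theorem 6.** If a $(\chi,R)$-protocol exactly prepares an $N$-qubit Dicke state of weight $0<k<N$, then
$$N<\chi^{31R^2\chi^3}.$$
In particular, an adaptive circuit on a line needs depth at least $(1/6-o(1))\log_2\log_2N$.

**Theorem 7.** For fixed $\chi$ and $R$, there are a power of two $n_0$ and a function $f(m)\to0$ with the following property. Whenever $n_0$ divides $n$, the output $\rho$ of every $(\chi,R)$-protocol on $nm$ sites satisfies
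$$\langle W_n^{\otimes m}|\rho|W_n^{\otimes m}\rangle\le f(m),$$
where the copies occupy consecutive segments. In particular, at any constant depth, the fidelity with $W_n^{\otimes n}$ tends to zero as $n$ grows through powers of two.

### A. Jointly Possible Events

In the W state, every site can be excited but no two can be excited together. We will follow a branch of the protocol on which many local events remain compatible.

Fix $\chi$. A family of disjoint intervals is *loose* for $\psi$ if the following holds for every $m$. Whenever possible functionals are chosen on $m$ of the intervals, at least $m/\chi$ of them have a possible tensor product.

Every interval is *$(b,h)$-regular* for $h\le0$. For $h\ge0$, an interval is *$(b,h+1)$-regular* if it contains a loose family of $b$ intervals that are $(b,h)$-regular. Regularity is preserved when the interval grows or $h$ decreases.

For Theorem 7 we need an environment, which we place at site $N+1$. All intervals below lie in $(0,N]$. A round has Kraus operators $K_{j,t}$ on the sites $j\le N$, and we write $K_s=\bigotimes_jK_{j,s_j}$. For each $s$ with $K_s\psi\ne0$, it also specifies an operator $F_s$ on the environment such that the *successor*
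$$\phi_s=(K_s\otimes F_s)\psi$$
is nonzero. A *strategy* continues separately from each successor. Protocols are strategies with a trivial environment.

**Proposition 8.** Let $\psi$ have Schmidt rank at most $\chi$ at every cut. Suppose that its reduced state on any union of pairwise nonadjacent intervals is the product of their reduced states. If $N\ge\chi^{31R^2\chi^3}$, then every $R$-round strategy starting from $\psi$ has a final vector with a loose family of $\chi^2$ intervals.

*Proof.* Nonadjacent intervals form a loose family for $\psi$. By induction, every interval of at least $2b^h-1$ sites is $(b,h)$-regular. Take
$$b=(6\chi^5)^R\chi^2\le\chi^{10R},\qquad h=2\chi^3R+1\le3\chi^3R.$$
Schmidt ranks do not increase during the strategy. After $R$ applications of Proposition 10 below, $(0,N]$ is $(\chi^2,1)$-regular for some final vector. ∎

*Proof of Theorem 6.* By flipping all bits, assume $k\le N/2$. The Schmidt rank at the middle cut is $k+1$, so $k<\chi$.

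Every interval has a possible basis string containing a one. In a loose family of $\chi^2$ intervals, $\chi$ such strings would be jointly possible, which would force the weight to exceed $k$. Proposition 8 therefore gives the bound on $N$. Substituting $\chi=4^T$ and $R=3T+1$ gives the bound on the depth. ∎

### B. The Effect of One Round

We attach a space of square matrices to each interval, and pass to larger intervals until this space stabilizes. The approach is in the spirit of factorization forests [19] and semigroups of subspaces [20].

Fix an MPS $A$ with bond dimensions at most $\chi$, and a functional $g_j$ on each site. Put $G_I=A(\bigotimes_{j\in I}g_j)$. For an interval $J$ with $G_J\ne0$, let $r=\operatorname{rank}G_J$. Factor $G_J=PQ$, where $P$ has $r$ columns and $Q$ has $r$ rows. Define
$$\mathcal B_J=\{a\in\mathbb C^{r\times r}:PaQ\in\mathcal A_J\},\qquad \lambda(J)=(\chi-r)\chi^2+\dim\mathcal B_J.$$
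The space $\mathcal B_J$ contains the identity, and changing the factorization conjugates it. We call $\lambda(J)\in\{1,\dots,\chi^3\}$ the *level* of $J$.

A subinterval $I\subseteq J$ is *full* if $\operatorname{rank}G_I=r$. For a functional $x$ on some sites of $J$, let $x^J$ be its completion by $g_j$ on the other sites. We say that $x$ *represents* $a$ if $A(x^J)=PaQ$.

**Proposition 9.**

(i) If $x$ lies between two full intervals, then it represents an element of $\mathcal B_J$.

(ii) Suppose that $x$ represents $a$, that $y$ represents $a'$, and that a full interval lies to the right of $x$ and to the left of $y$. Then $x\otimes y$ represents $aa'$.

(iii) If $I\subseteq J$, then $\lambda(I)\le\lambda(J)$. In case of equality, $I$ is full, $\mathcal B_I=\mathcal B_J$ for a suitable factorization of $G_I$, and every element of $\mathcal B_J$ is represented by a functional on $I$.

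*Proof.* For (i), write $A(x^J)=G_{J_-}MG_{J_+}$, where the prefix $J_-$ and suffix $J_+$ contain full intervals. Both outer matrices have rank $r$. The column space of $G_{J_-}$ is therefore that of $P$, and the row space of $G_{J_+}$ is that of $Q$.

For a full interval $I$, write $J=J_-IJ_+$. There is a factorization $G_I=P_IQ_I$ with
$$G_{J_-}P_I=P,\qquad Q_IG_{J_+}=Q.\tag{3}$$
In (ii), cancelling $Q$ and $P$ gives $A(x^{J_-})P_I=Pa$ and $Q_IA(y^{J_+})=a'Q$. Their product is $Paa'Q$.

For (iii), a larger rank gives a strictly smaller level. If the ranks agree, then (3) shows that any $x$ on $I$ with $A(x)=P_IaQ_I$ represents $a$. Thus $\mathcal B_I\subseteq\mathcal B_J$, with equality when the levels agree. ∎

In particular, $\mathcal B_J$ is a unital algebra whenever three disjoint subintervals have level $\lambda(J)$. Recall that the radical of an algebra of $r\times r$ matrices is an ideal whose $r$-th power is zero. If the radical vanishes, the algebra is semisimple, that is, a direct sum of full matrix algebras.

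**Proposition 10.** Let $\psi$ have Schmidt rank at most $\chi$ at every cut, and let $(0,N]$ be $(6\chi^5b,\,h+2\chi^3)$-regular for $\psi$. Then every round has a successor for which $(0,N]$ is $(b,h)$-regular.

*Proof.* Let $A$ be the minimal MPS of $\psi$. Composing its functionals with $K_s\otimes F_s$ gives an MPS $A^s$ of $\phi_s$. On an interval $I$, this MPS depends only on the outcomes inside $I$. Call those outcomes *allowed* if their Kraus operator does not annihilate $\psi$. Allowed outcomes on an interval extend to allowed outcomes on $(0,N]$.

Choose a functional $g_{j,t}$ for each site $j$ and local outcome $t$. We require that, for every allowed $s$ and every interval, $\bigotimes_j g_{j,s_j}$ gives a matrix of the largest rank attainable by a product functional. We require this both in $A^s$ and in the minimal MPS of $\phi_s$. These are finitely many nonempty Zariski-open conditions, so they can be met together.

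Levels and the spaces $\mathcal B_J$ will refer to $A^s$. Put $q=6\chi b$. Every interval has *height* at least $e$ for $e\le0$. For $e\geq0$, an interval has height at least $e+1$ if it contains an interval $J$ such that

- $\mathcal B_J$ is a semisimple algebra, and
- $J$ contains $q$ disjoint intervals of level $\lambda(J)$ and height at least $e$.

*Step 1: choosing the outcomes.* We claim that every interval $J$ that is $(\chi^4q,e)$-regular for $\psi$ has allowed outcomes giving it height at least $e+1-\lambda(J)$. This is trivial for $e=0$.

Let $J$ be $(\chi^4q,e+1)$-regular, and apply the induction hypothesis to the members of its loose family. At least $\chi q$ of them obtain a common level $\lambda$. On each such member $I$, choose a functional $x_I$ as follows.

- If $\mathcal B_I$ is an algebra with nonzero radical, choose $A^s(x_I)=P_Ia_IQ_I$ with $a_I\ne0$ in the radical.
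- Otherwise choose any $x_I$ with $A^s(x_I)\ne0$.

Composed with their Kraus operators, these functionals are possible for $\psi$. By looseness, $q$ of them are jointly possible. Call them $x_1,\dots,x_q$, from left to right, and keep the outcomes on their intervals. By completeness of the instruments, the other outcomes in $J$ can be chosen so that they remain jointly possible. There are then functionals $y_k$ on the gaps with
$$A^s(x_1)A^s(y_1)A^s(x_2)\cdots A^s(x_q)\ne0.\tag{4}$$

If $\lambda(J)>\lambda$, then $J$ already contains an interval of height at least $e+1-\lambda\ge e+2-\lambda(J)$.

If $\lambda(J)=\lambda$, then $\mathcal B_J$ is an algebra. With the factorizations (3), it equals the space of each retained interval. Suppose that its radical is nonzero. Then $A^s(x_k)=P_ka_kQ_k$ with every $a_k$ in that radical. The matrices $c_k=Q_kA^s(y_k)P_{k+1}$ lie in $\mathcal B_J$, because $Pc_kQ=A^s(y_k^J)$. Since $q\ge\chi$, we get $a_1c_1a_2\cdots a_q=0$, contradicting (4). So $\mathcal B_J$ is semisimple, and $J$ has height at least $e+2-\lambda$.

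This proves the claim. Fix an allowed $s$ for which $(0,N]$ has height at least $h+\chi$.

*Step 2: passing to the minimal MPS.* Let $A'$ be the minimal MPS of $\phi_s$, and let $G'_I$ be its matrices for the chosen functionals. Put $r'(I)=\operatorname{rank}G'_I\in\{1,\dots,\chi\}$. We claim that an interval $I$ of height at least $e$ is $(b,\,e-\chi+r'(I))$-regular for $\phi_s$. This claim implies the proposition, and it is trivial for $e=0$.

Let $I$ have height at least $e+1$, witnessed by $J\subseteq I$. Among the $q$ subintervals of $J$, choose $I_1<\dots<I_{6b}$ on which $r'$ has a common value $r_0$. By induction they are $(b,e-\chi+r_0)$-regular.

If $r'(J)<r_0$, then $r'(I)<r_0$, and any one of these subintervals gives the claim. Otherwise $r'(J)=r_0\geq r'(I)$. It then suffices to show that the $b$ intervals $I_k$ with $k\equiv3\pmod 6$ form a loose family for $\phi_s$.

*Step 3: looseness.* Every $I_k$ is full in $J$ for both $A^s$ and $A'$. Each $a\in\mathcal B_J$ is represented in $A^s$ by a functional on $I_2$. By Proposition 9(i), this functional represents a matrix $\theta(a)$ in $A'$.

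By (1), the map $\theta$ is linear, and every functional representing $a$ in $A^s$ represents $\theta(a)$ in $A'$. Applying Proposition 9(ii) to $I_2,I_3,I_4$ in both MPS shows that $\theta$ is multiplicative. Hence $\theta(\mathcal B_J)$ is a direct sum of at most $\chi$ full matrix algebras.

Let $x_k$ be possible for $\phi_s$ on $I_k$, with $k\equiv3\pmod6$. We extend it to a functional $y_k=u\otimes x_k\otimes v$, running from the start of $I_{k-1}$ to the end of $I_{k+1}$, with $A'(y_k^J)\ne0$. For this we use a maximal-rank argument of the kind introduced by Flanders [21].

Let $E$ run from the start of $I_{k-1}$ to the site before $I_k$, and let $J_-$ be the part of $J$ before $E$. Let $S$ be the span of the rows of $G'_{J_-}A'(u)$, over all functionals $u$ on $E$. Suppose that $S$ is not the whole bond space.

By minimality, some product functional $u$ has a row of $A'(u)$ outside $S$. Also, the chosen functional $g$ on $E$ satisfies $\operatorname{rank}G'_{J_-}A'(g)=r_0$. Having a row outside $S$ and having $\operatorname{rank}G'_{J_-}A'(u)\ge r_0$ are both Zariski-open conditions, so some product functional $u$ satisfies both. Then
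$$\operatorname{rank}A'(u)>r_0=\operatorname{rank}G'_E,$$
contrary to the choice of $g$.

Thus $S$ is the whole bond space. The same argument applies to columns on the right of $I_k$. Since $A'(x_k)\ne0$, the required $u$ and $v$ exist.

The functional $y_k$ lies between $I_{k-2}$ and $I_{k+2}$. It therefore represents an element of $\mathcal B_J$ in $A^s$, and a nonzero element $a_k\in\theta(\mathcal B_J)$ in $A'$. Among any $m$ such elements, at least $m/\chi$ have a nonzero component in the same full matrix algebra. Call their indices $k_1<k_2<\cdots$. We can choose $c_i\in\theta(\mathcal B_J)$ with
$$a_{k_1}c_1a_{k_2}c_2\cdots\ne0.$$

Represent $c_i$ on $I_{k_i+3}$. The full intervals $I_{k_i+2}$ and $I_{k_i+4}$ separate it from its neighbors. By Proposition 9(ii), the tensor product of all these functionals represents a nonzero matrix, so it is possible for $\phi_s$. Its tensor factor $\bigotimes_ix_{k_i}$ is then possible as well. ∎

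### C. Vanishing Fidelity

To prove Theorem 7, we condition on all copies being correct and find one copy whose own measurements are hardly affected. This use of relative entropy comes from parallel repetition [22]. Conditioning can still steer the state of that copy, which is why Proposition 8 allows an environment.

*Proof of Theorem 7.* Let $n_0$ be a power of two with $n_0\ge(\chi^2)^{31(R+1)^2\chi^6}$. It suffices to treat $n=n_0$. Indeed, we may merge groups of $n/n_0$ sites and finish with local channels that coherently send $|0\cdots0\rangle$ to $|0\rangle$ and $W_{n/n_0}$ to $|1\rangle$. These channels map $W_n$ to $W_{n_0}$ and cannot decrease fidelity.

Suppose that, for arbitrarily large $m$, some protocol has fidelity at least $\gamma>0$.

*Bounding the instruments.* We use a reduction as in [23]. By polar decomposition, we may postpone all isometries, so that every inner site has dimension $\chi^2$ until the last round. For one instrument, replace $K_t$ by $\sqrt{c_t}K_t$, where $c_t\ge0$ and $\sum_tc_tK_t^\dagger K_t=1$. The fidelity is affine in $c$, and a vertex of this polytope has at most $\chi^4$ nonzero coordinates. We may thus assume that each instrument has $\chi^4$ outcomes, some possibly with zero Kraus operator. The instruments then range over a fixed compact set.

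*Selecting a segment.* Within each round, perform the measurements one segment at a time. After the last round, test each segment in turn with the projector onto $W_n$. Let $\mathbb P$ be the law of all outcomes, and let $\mathbb Q$ be $\mathbb P$ conditioned on all tests passing. Then
$$\mathbb Q\le\mathbb P/\gamma,\qquad D(\mathbb Q\|\mathbb P)\le\ln(1/\gamma).$$
By the chain rule, some segment other than the first and last contributes at most $\ln(1/\gamma)/(m-2)$ to this relative entropy, summed over its $R$ rounds and its test.

For this segment, let $K^t$ be its instruments and $s_t$ its outcome in round $t$. Let $\tau_{t-1}$ and $\sigma_t$ be its reduced states just before and just after that measurement, conditioned on all outcomes so far. Let $\sigma_0$ be its initial state and $\tau_R$ its state just before the test.

Between $\sigma_t$ and $\tau_t$, only other segments act. Under $\mathbb P$, the conditional mean of $\tau_t$ is therefore $\sigma_t$. It follows that $\operatorname{supp}\tau_t\subseteq\operatorname{supp}\sigma_t$ and
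$$\mathbb E_{\mathbb P}\operatorname{Tr}(\sigma_t^{-1}\tau_t)\le\chi^{2n},$$
with the inverse taken on the support. Since $\tau_t\le\operatorname{Tr}(\sigma_t^{-1}\tau_t)\,\sigma_t$, Markov's inequality gives
$$\mathbb Q(\tau_t\le C\sigma_t)\ge1-\frac{\chi^{2n}}{\gamma C}\qquad\text{for all }C>0.\tag{5}$$

*Taking a limit.* The tuple of all $\sigma_t,\tau_t,K^t,s_t$ lies in a compact metric space independent of $m$. Along a subsequence, its law under $\mathbb Q$ converges weakly. The limit has the following properties.

1. Almost surely $\operatorname{supp}\tau_t\subseteq\operatorname{supp}\sigma_t$. The events in (5) are closed, so (5) passes to the limit, and we let $C\to\infty$.
2. Almost surely $K^t_{s_t}\tau_{t-1}K^{t\dagger}_{s_t}$ equals its trace times $\sigma_t$, since this is a closed condition.
3. Given $(\tau_{t-1},K^t)$, the outcome $s$ has probability $p_s=\operatorname{Tr}(K^t_s\tau_{t-1}K_s^{t\dagger})$. Indeed, Pinsker's inequality shows that the expectation of $F(\tau_{t-1},K^t)(\mathbf 1_{s_t=s}-p_s)$ tends to zero for every continuous $F$.
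4. Almost surely $\tau_R=|W_n\rangle\langle W_n|$. The test contributes $\mathbb E_{\mathbb Q}[-\ln\langle W_n|\tau_R|W_n\rangle]$ to the relative entropy, and this tends to zero.

*Extracting an exact strategy.* Call $|W_n\rangle\langle W_n|$ *$0$-winning*. Call $\tau$ *$(e+1)$-winning* if there are local instruments such that the support of every nonzero $K_s\tau K_s^\dagger$ contains the support of an $e$-winning state.

By backward induction, $\tau_t$ is almost surely $(R-t)$-winning. Property 4 starts the induction. For the step, take a set of full measure on which the hypothesis for $\tau_t$ and properties 1 and 2 hold. By property 3, for almost every value of $(\tau_{t-1},K^t)$, each outcome with $p_s>0$ occurs with that value at some point of this set. Hence $\tau_{t-1}$ is $(R-t+1)$-winning.

Thus the support of $\sigma_0$ contains that of an $R$-winning state. Purify $\sigma_0$ by placing the outside halves of its two boundary pairs in the environment. This vector satisfies the hypotheses of Proposition 8 with $\chi^2$ in place of $\chi$.

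Whenever $\operatorname{supp}\tau\subseteq\operatorname{supp}\sigma$, an operator on the environment turns a purification of $\sigma$ into a purification of $\tau$. Starting with a trivial round, we obtain an $(R+1)$-round strategy whose final vectors are all $W_n$ tensored with an environment vector.

Proposition 8 gives one of them a loose family of $\chi^4$ intervals, with looseness parameter $\chi^2$. At least $\chi^2\ge2$ disjoint intervals can then contain a one simultaneously. This is impossible in $W_n$. ∎

A ladder or a fan-out gate can be implemented by Clifford gate teleportation [24], using a constant number of rounds and of Bell pairs per link. Theorem 7 therefore also applies to ladder and star MPQCs with a constant number of blocks.

## V. Conclusion and Discussion

Our first contribution is that the number of blocks in an MPQC cannot be bounded in terms of the bond dimension alone. The W distribution needs $\Omega(\log\log N)$ blocks for every repeated arrangement. It needs $\Theta(\log N)$ layers when ladders, fan-out gates, nearest-neighbor gates and ancillas are all available. These bounds use the fact that the CNOT gates of a block act consecutively. If trainable gates may be inserted between them, a block becomes a sequential circuit, and constantly many blocks suffice for $W_N$.

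Our second contribution is that measurements and unrestricted feedforward on a line do not remove the obstruction. Exact Dicke states need depth $\Omega(\log\log N)$, which answers the question raised in Ref. [12] for a line. A single W state can be approximated to fixed error in constant depth [12], but the bond-dimension-two family $W_n^{\otimes n}$ cannot be reached with any fixed positive fidelity.

Several gaps remain. Theorem 6 does not match the $O(\log N)$ upper bound of Ref. [2]. The proof of Theorem 7 uses compactness and gives no rate of decay. Our results also do not cover two-dimensional lattices, or long-range CNOT arrangements that change arbitrarily from block to block.
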